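# Worst-Case Prediction Radius and Sharp Sample Thresholds for Unforced Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanelli, Monshizadeh and Hendrickx characterized the next states consistent with one trajectory of an unknown $n$-dimensional linear system, given bounds $L$ and $\beta$ on the spectral norms of the state matrix and the noise matrix. We study how large this set can be when $t$ transitions are recorded with zero input from an arbitrary initial state. Its radius is the best accuracy that any predictor can guarantee. For long records, the worst-case radius is $\beta(1+L+\dots+L^n)$ up to a relative error of $1/(n+1)$, even for unstable systems. We then determine how many samples are needed to reach this floor as $n\to\infty$. For fixed $L\ne1$ there is a sharp threshold at $t/n=(1+L)/|1-L|$, below which the worst-case radius is exponentially larger. For $L=1$ and $t\sim\tau n^2$, it is asymptotic to $\beta n\max_{0\le s\le1}(1-s)e^{s^2/(2\tau)}$, so the floor is reached exactly when $\tau\ge0.2036\ldots$

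## I. Introduction

Guarantees in data-driven control usually rest on persistently exciting data [2], and a growing literature asks what survives without this assumption [3]. For prediction, recent work gives conditions under which exact data determine the future [4], and error bounds for predictors built from noisy trajectory libraries [5]. Vanelli, Monshizadeh and Hendrickx [1] require no excitation at all. From a bound $L$ on the norm of the state matrix and a bound $\beta$ on the norm of the noise matrix, they obtain an exact description of the possible next states.

Their description leaves open how large this set is. Its radius is the smallest error that a predictor can guarantee [6], so it limits every improvement of their method under the same assumptions. It is not evident that the radius is bounded by any multiple of $\beta$, since the state may be arbitrarily large and the system unidentifiable.

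A simple example shows one obstacle. Let $Z$ be the $n\times n$ shift, with $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$, and consider the two matrices $L(Z\pm e_1e_n^\top)$ of norm $L$. Start at rest and apply the noise vectors $\beta e_1,\dots,\beta e_n$ during the last $n$ recorded steps. The noise matrix has norm $\beta$, and both systems produce the same data. Their next states are $\pm\beta(L+\dots+L^n)e_1$. We show that this example is essentially the worst one for long records, and that short records can be far worse.

Several earlier results are related. For spectral radius at most one and a bounded initial state, Ghai et al. [7] show that the current state is a small linear combination of past states, and deduce regret bounds. Filtering the data to cancel long-lived modes is central to [8]. Lower bounds that grow with the dimension are known for online prediction [9] and for black-box control [10]. For signals that satisfy a recurrence exactly, the endpoint inequalities in [11] and the one-sided filters of Ostrovskii [12] exhibit a time scale quadratic in the order, up to constants. To our knowledge, neither the worst-case radius of the set in [1] nor the thresholds below have been determined.

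Our results concern data recorded with zero input.

*1) The error floor.* For every $L>0$, the worst-case radius for long records is $\beta(1+L+\dots+L^n)$, up to a relative error of $1/(n+1)$ (Theorem 1). The initial state is unrestricted.

*2) A linear threshold for $L\ne1$.* For fixed $L$ and $n\to\infty$, the floor is reached when the number of samples per state dimension exceeds $(1+L)/|1-L|$. Below this value, the worst-case radius is exponentially larger (Theorem 2).

*3) A quadratic threshold for $L=1$.* We find the exact limiting ratio to the floor when the number of samples is proportional to $n^2$. The ratio becomes one at $0.2036\ldots\times n^2$ samples (Theorem 3).

Section II states the problem and Section III reduces it to extremal problems for polynomials. Section IV proves the theorems, and Section V concludes. Two analytic lemmas are proved in the Appendix.

### A. Notation

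We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. The norms $\|f\|_2$ and $\|f\|_\infty$ are taken on $\mathbb T$ with normalized measure, and $H^2$ is the space of power series with square-summable coefficients. The set $\mathcal P_k$ consists of the complex polynomials $q$ of degree at most $k$ **with $q(0)=1$**.

For a row vector $g=\sum_jg_jz^j$ with entries in $H^2$, $\|g\|_*$ denotes the sum of the singular values of the map $w\mapsto gw$. Equivalently, it is the nuclear norm of the matrix with rows $g_j$. Finally,
$$S_n(L)=\sum_{j=0}^nL^j,\qquad \ell=\min\{L,1/L\},\qquad\Lambda=\max\{1,L\},$$
so that $S_n(L)=\Lambda^nS_n(\ell)$.

## II. Problem setting

We use the model of [1],
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
where $B$ is known and $A$ is unknown. The recorded data form the matrices $X=[x_{t-1}\cdots x_0]$, $X_+=[x_t\cdots x_1]$ and $U=[u_{t-1}\cdots u_0]$. The past noise is $V=[v_{t-1}\cdots v_0]$.

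### A. Prior knowledge

Two bounds $L,\beta>0$ are given:
$$\|A\|\le L,\qquad\|[v_t\ \ V]\|\le\beta.\tag{2}$$
In [1] the noise bound is written as $\beta=\alpha\sqrt{t+1}$. The prediction set is the compact set
$$\mathcal X_+(u)=\{Ax_t+Bu+v_t:\ X_+=AX+BU+V\text{ and (2) holds}\}.\tag{3}$$
Its *radius* $r$ is that of the smallest Euclidean ball containing it, with $r=0$ for the empty set. It does not depend on $u$.

### B. Objectives

We call the data *unforced* if $U=0$. Our aim is to determine
$$R_{n,t}(L)=\sup\{r/\beta:\ \text{unforced data }x_0,\dots,x_t\in\mathbb R^n\},\tag{4}$$
which is independent of $\beta$ by scaling.

Every predictor has worst-case error at least $\beta R_{n,t}(L)$, and the center of the smallest ball achieves this value. Any point of $\mathcal X_+(u)$ achieves twice this value. If $A$ were known, the worst-case radius would be $\beta$. Thus $R_{n,t}(L)$ is the factor lost by not knowing the dynamics.

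*Remark 1.* When $B\neq0$, some restriction on past inputs is necessary, because a large $u_{t-1}$ can move the state into an unexplored direction. For arbitrary inputs, counting $BU$ as noise gives $r\le(\beta+\|BU\|)R_{n,t}(L)$. Our upper bounds therefore extend to forced data in this form.

## III. Reduction to polynomial problems

We first bound the radius by means of a scalar filter that cancels the initial state. The bound treats $L$ and $1/L$ symmetrically.

**Proposition 1 (Upper bound).** *Given unforced data with radius $r$, there are $\lambda_1,\dots,\lambda_n\in\mathbb D$ such that the following holds, with $a(z)=\prod_{j=1}^n(1-\lambda_jz)$.*

1. *If $t\ge n$, $q\in\mathcal P_{t-n}$ and $f(z)=a(\ell z)q(z)$, then $r\le\beta S_n(L)\|f\|_\infty$.*
2. *If in addition $L=1$, then*
$$r\le\beta\sum_{j=0}^n\|f\kappa_j\|_2,\qquad\kappa_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz},\quad\lambda_0=0.$$
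3. *If $x_0=0$, then $r\le\beta S_n(L)$ for every $t$.*

*Proof.* We may assume $r>0$ and $u=0$.

*Averaging the explanations.* The center $\bar x$ of the smallest enclosing ball of a compact set is a convex combination $\sum_i\mu_ix^{(i)}$ of points of the set at distance $r$ from $\bar x$. The unit vectors $\xi_i=(x^{(i)}-\bar x)/r$ satisfy $\sum_i\mu_i\xi_i=0$. For any vectors $b_i$ with mean $\bar b=\sum_i\mu_ib_i$, Cauchy–Schwarz applied to $\sum_i\mu_i\xi_i^\top(b_i-\bar b)$ gives
$$|\bar b|^2+\Big(\sum_i\mu_i\xi_i^\top b_i\Big)^2\le\sum_i\mu_i|b_i|^2.\tag{5}$$

Let $A_i$ and $v^{(i)}_0,\dots,v_t^{(i)}$ produce $x^{(i)}$ in (3), and define
$$\begin{bmatrix}M\\c^\top\end{bmatrix}=\frac1L\sum_i\mu_i\begin{bmatrix}I\\\xi_i^\top\end{bmatrix}A_i,\qquad
\nu_k=\begin{bmatrix}\bar v_k\\d_k\end{bmatrix}=\sum_i\mu_i\begin{bmatrix}I\\\xi_i^\top\end{bmatrix}v_k^{(i)}.$$
By (5), $M^\top M+cc^\top\preceq I$ and $\|[\nu_t\cdots\nu_0]\|\le\beta$. All explanations share the recorded states. Hence $x_{k+1}=LMx_k+\bar v_k$ for $k<t$, and
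$$y_k:=Lc^\top x_k+d_k=\begin{cases}0,&0\le k<t,\\r,&k=t.\end{cases}\tag{6}$$

*The transfer function.* Put $K(z)=[\,zc^\top(I-zM)^{-1}\ \ 1\,]$. Telescoping gives $\sum_{j\ge0}|c^\top M^jx|^2\le|x|^2$, so the entries of $K$ are in $H^2$ and
$$\|Kw\|_2\le|w|\qquad(w\in\mathbb C^{n+1}).\tag{7}$$
The row $\det(I-zM)K(z)$ is a polynomial of degree at most $n$, and $K$ has no pole on $\mathbb T$. Let the $\lambda_j$ be the eigenvalues of $M$, with those of modulus one replaced by zero. Then $a$ has real coefficients, and $K=\Pi/a$ for a polynomial row $\Pi$ of degree at most $n$.

*Filtering.* Set $\nu_{-1}=[x_0^\top\ 0]^\top$ and $y_{-1}=0$. Then $y$ is the convolution of $\nu$ with the Taylor coefficients of $K(Lz)$. Let $q$ be analytic on the closed disc with $q(0)=1$. Convolving (6) with the coefficients of $a(Lz)q(z)$ gives
$$r=\sum_{j=0}^tg_j\nu_{t-j}+g_{t+1}\nu_{-1},\qquad g(z)=q(z)\Pi(Lz).\tag{8}$$
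The last term vanishes if $q\in\mathcal P_{t-n}$ or if $x_0=0$. In either case, the duality between spectral and nuclear norms yields
$$r\le\beta\|g\|_*.\tag{9}$$

*Estimating the nuclear norm.* Let $f(z)=a(\ell z)q(z)$. If $L\le1$, then $g(z)=f(z)K(\ell z)$. The dilation $\phi(z)\mapsto\phi(\ell z)$ on $H^2$ has singular values $1,\ell,\ell^2,\dots$ By (7), the $n+1$ singular values of $w\mapsto gw$ are at most $\|f\|_\infty\ell^j$, for $j=0,\dots,n$.

If $L>1$, put $K^\#(z)=z^n\Pi(1/z)/a(z)$, whose entries are in $H^2$. Since $a$ is real, for $z\in\mathbb T$ we have
$$|K^\#(z)w|=|K(\bar z)w|,\qquad|g(\bar z)w|=L^n|f(\bar z)|\,|K^\#(\ell z)w|.$$
Thus $K^\#$ also satisfies (7), and the singular values are at most $L^n\|f\|_\infty\ell^j$.

In both cases $\|g\|_*\le S_n(L)\|f\|_\infty$. This proves statement 1, and the choice $q(z)=1/a(\ell z)$ proves statement 3.

For statement 2, the Takenaka–Malmquist functions
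$$\varphi_j(z)=\kappa_j(z)\prod_{0\le i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad j=0,\dots,n,$$
form an orthonormal basis of $\{\pi/a:\deg\pi\le n\}$. Hence $gw=\sum_j\langle Kw,\varphi_j\rangle f\varphi_j$. By (7), the $j$th term is a map of rank at most one and norm at most $\|f\varphi_j\|_2=\|f\kappa_j\|_2$. Now apply (9). ∎

For the lower bound, we divide the state between a shift register and $m$ nearly equal modes with an unrestricted initial condition. Define
$$E_{m,t}(L)=\min_{q\in\mathcal P_{t-m}}\|(1-Lz)^mq\|_2.\tag{10}$$
Since $|1-Lz|=\Lambda|1-\ell z|$ on $\mathbb T$, we have $E_{m,t}(L)=\Lambda^mE_{m,t}(\ell)$.

**Proposition 2 (Lower bound).** *For $0\le m<n\le t$,*
$$R_{n,t}(L)\ge\Lambda^nS_{n-m-1}(\ell)\,E_{m,t}(\ell).\tag{11}$$

*Proof.* Let $N=n-m$. Choose $\gamma\in(0,L)$ and distinct $\gamma_1,\dots,\gamma_m\in(0,L)$. With $Z$ the $N\times N$ shift and $\mathbf 1$ the all-ones vector, set
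$$A_\pm=\begin{bmatrix}\gamma(Z\pm e_1e_N^\top)&\pm\epsilon e_1\mathbf 1^\top\\0&\operatorname{diag}(\gamma_1,\dots,\gamma_m)\end{bmatrix}.$$
Fix $\epsilon>0$ small enough that $\|A_\pm\|\le L$.

Let $\mathcal I=\{1,\dots,N\}$ if $L\ge1$, and $\mathcal I=\{0,\dots,N-1\}$ otherwise. Take any real matrix $\Omega=(\omega_{i,k})_{i\in\mathcal I,\,0\le k\le t}$ with $\|\Omega\|\le\beta$, and set all other $\omega_{i,k}$ to zero. Apply to the first $N$ coordinates the noise
$$\bar v_k\pm\omega_{0,k}e_1,\qquad\bar v_k=\sum_{i=1}^N\omega_{i,k}e_{N+1-i},$$
and no noise to the others. Since $\mathcal I$ does not contain both $0$ and $N$, both noise matrices have norm $\|\Omega\|$.

Generate $x_k=(w_k,b_k)$ from an arbitrary $x_0$ by $w_{k+1}=\gamma Zw_k+\bar v_k$ and $b_{k+1}=\operatorname{diag}(\gamma_j)b_k$. The two noisy systems map $x_k$ to $x_{k+1}\pm y_ke_1$, where
$$y_k=\sum_{i\in\mathcal I}\gamma^i\omega_{i,k-i}+\gamma^{k+1}e_N^\top Z^kw_0+\epsilon\sum_{j=1}^m\gamma_j^k(b_0)_j.\tag{12}$$
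Let $C$ be the set of vectors $(y_t,\dots,y_0)$ obtained as $\Omega$ and $x_0$ vary. It is the sum of a compact convex set and a subspace, so it is closed and convex. It also contains zero. If $(h,0,\dots,0)\in C$, then both systems explain the same data and $r\ge h$.

Suppose instead that $h>0$ and $(h,0,\dots,0)\notin C$. Strict separation gives a real polynomial $p\in\mathcal P_t$ with
$$h>\sup_C\sum_{j=0}^tp_jy_{t-j}.$$
The vector $w_0$ changes $y_0,\dots,y_{N-1}$ freely, so $\deg p\le t-N$. The vector $b_0$ is free as well, so $\chi(z)=\prod_j(1-\gamma_jz)$ divides $p$. By (12), the supremum equals $\beta\,\|[\gamma^iz^ip]_{i\in\mathcal I}\|_*$.

Orthogonalize the functions $\gamma^iz^ip$ in decreasing order of $i$. The $i$th residual has the form $\gamma^iz^ip\tilde q$ with $\tilde q\in\mathcal P_{N-1}$. The nuclear norm is at least the trace of the resulting triangular factor, which is the sum of the residual norms. Therefore
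$$h>\beta\Big(\sum_{i\in\mathcal I}\gamma^i\Big)\min_{q\in\mathcal P_{t-m}}\|\chi q\|_2.$$
It follows that $(h,0,\dots,0)\in C$ when $h$ equals this right-hand side.

The minimum is the square root of a ratio of positive Gram determinants, so it is continuous in the $\gamma_j$. Letting $\gamma$ and all $\gamma_j$ tend to $L$ gives (11), because $\sum_{i\in\mathcal I}L^i=\Lambda^NS_{N-1}(\ell)$. ∎

## IV. Prediction radius and sample thresholds

### A. The error floor

Lachance, Saff and Varga [13] proved that for each $d\ge1$ there is $H_d\in\mathcal P_d$ with
$$H_d(1)=0,\qquad\|H_d\|_\infty=\sec^{d+1}\frac{\pi}{2d+2}\le4^{1/(d+1)}.\tag{13}$$
The last inequality holds because $\theta^{-2}\log\sec\theta$ increases on $(0,\pi/4]$. Taking products of such polynomials is a device that goes back to Halász; see [11].

**Theorem 1 (Error floor).** *Let $L>0$. If $t<n$, then $R_{n,t}(L)=\infty$. If $t\ge n$, then*
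$$S_n(L)-\min\{1,L^n\}\le R_{n,t}(L)\le4^{n^2/t}S_n(L).\tag{14}$$
*For unforced data with $x_0=0$, the radius is at most $\beta S_n(L)$ for every $t$.*

*Proof.* For $t<n$, run the two systems $L(Z\pm e_1e_n^\top)$ without noise from $x_0=he_{n-t}$. They give the same data and the next states $\pm hL^{t+1}e_1$, with $h$ arbitrary.

For $t\ge n$, the lower bound is (11) with $m=0$, since $E_{0,t}=1$. For the upper bound, let $d=\lfloor t/n\rfloor$ and $f(z)=\prod_{j=1}^nH_d(\ell\lambda_jz)$. Then $f(z)/a(\ell z)\in\mathcal P_{t-n}$ and $\|f\|_\infty\le4^{n^2/t}$, so Proposition 1 applies. The last claim is statement 3 of that proposition. ∎

The term $\min\{1,L^n\}$ is at most $S_n(L)/(n+1)$. Thus, for long records, no predictor can improve the guarantee $\beta S_n(L)$ by more than this fraction. Any excess over the floor requires a nonzero initial state. We now determine how long that excess can last.

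### B. The threshold for $L\ne1$

For an analytic function $F$, write $\mathcal DF(z)=2\operatorname{Re}\,(zF'(z))$. The next lemma shows that this quantity controls the degree needed to approximate $|e^F|$ by the modulus of a polynomial. Its proof, in Appendix A, uses the equal-mass discretization of potentials familiar from weighted approximation [14].

**Lemma 1.** *Let $k\ge1$ be an integer, let $\epsilon,\delta\in(0,1)$, and put $\rho=1-\delta$. Let $F$ be analytic on $\mathbb D$, with $F(0)=0$ and $\mathcal DF\le(1-\epsilon)k$. Then some $q\in\mathcal P_k$ satisfies*
$$\big|\log|q(z)|-\operatorname{Re}F(\rho^2z)\big|\le\frac{15}{\epsilon k\delta^{3/2}}\qquad(z\in\mathbb T).\tag{15}$$

**Theorem 2 (Linear threshold).** *Fix $L\ne1$ and put $\tau_L=(1+L)/|1-L|$. Let $n\to\infty$ with $t/n\to\tau\in(0,\infty)$.*

1. *If $\tau>\tau_L$, then $R_{n,t}(L)=(1+O(1/n))S_n(L)$.*
2. *If $\tau<\tau_L$, then $R_{n,t}(L)\ge e^{cn}S_n(L)$ for some $c=c(L,\tau)>0$ and all large $n$.*

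*Proof.* Note that $\tau_L-1=2\ell/(1-\ell)$.

1) Fix $\rho<1$ so close to one that $\ell'=\ell/\rho^2$ satisfies $\ell'<1$ and $2\ell'/(1-\ell')<\tau-1$. With the $\lambda_j$ of Proposition 1, put
$$F(z)=-\sum_{j=1}^n\log(1-\ell'\lambda_jz).$$
Then $\mathcal DF\le2n\ell'/(1-\ell')\le(1-\epsilon)(t-n)$ for a fixed $\epsilon>0$ and large $n$. Since $e^{F(\rho^2z)}=1/a(\ell z)$, Lemma 1 gives $q\in\mathcal P_{t-n}$ with $\|a(\ell z)q\|_\infty\le1+O(1/n)$, uniformly in the data. Proposition 1 and the lower bound in (14) complete this case.

2) By Theorem 1 we may assume $t\ge n$. Let $m=n-1$, and let $f=(1-\ell z)^mq$ attain $E_{m,t}(\ell)$. The polynomial $q$ has no zero in $\mathbb D$, because replacing a factor $1-wz$ with $|w|>1$ by $1-z/\bar w$ would divide $\|f\|_2$ by $|w|$.

Consequently $h=\log\|f\|_\infty-\log|f|$ is nonnegative and harmonic on $\mathbb D$. For $s\in(0,1)$, its derivative along the real axis satisfies
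$$\frac{m\ell}{1-\ell s}-\frac{t-m}{1+s}\le h'(s)\le\frac{2h(0)}{(1-s)^2}.$$
The left inequality uses $\operatorname{Re}\frac{-w}{1-ws}\le\frac1{1+s}$ for $|w|\le1$. The right one follows from the Poisson representation of $h$.

Since $\tau<\tau_L$, we can fix $s$ near one so that the left side is at least a positive multiple of $n$. Thus $\|f\|_\infty=e^{h(0)}$ is exponentially large, and so is $\|f\|_2\ge\|f\|_\infty/\sqrt{t+1}$. Now apply (11) and $S_n(L)\le\Lambda^n/(1-\ell)$. ∎

The same ratio $(1+\ell)/(1-\ell)$ marks the onset of exponential decay in the Fourier coefficients of powers of a Blaschke factor [15].

### C. The threshold for $L=1$

The constant $\tau_L$ diverges at $L=1$, the case of non-increasing energy. Here the relevant scale is quadratic.

**Theorem 3 (Quadratic threshold).** *Let $n\to\infty$ with $t/n^2\to\tau\in(0,\infty)$. Then*
$$\frac{R_{n,t}(1)}n\longrightarrow\Phi(\tau):=\max_{0\le s\le1}(1-s)\,e^{s^2/(2\tau)}.\tag{16}$$
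*Moreover, $\Phi(\tau)=1$ if and only if*
$$\tau\ge\tau_*:=\max_{0<s<1}\frac{s^2}{-2\log(1-s)}=0.2036\ldots$$

In the lower bound, $s$ is the fraction of modes clustered near one, and the other modes form the shift register. To match this bound, we must show that dispersed modes cost almost nothing to cancel, while clustered modes contribute almost nothing to the sum in Proposition 1. The next lemma, proved in Appendix B, lets us charge each mode according to the size of its cluster. It is modeled on the extremal polynomials with a multiple zero in [13].

**Lemma 2.** *For $\sigma\in(0,1)$ there is an analytic function $G_\sigma$ on $\mathbb D$, with $G_\sigma(0)=0$, such that*
$$\operatorname{Re}G_\sigma\le\frac{\sigma}{1+\sqrt{1-\sigma^2}},\tag{17}$$
$$\mathcal D\big[G_\sigma-\log(1-z)\big]\le\min\Big\{\frac1\sigma,\ \frac{4\sigma}{|1-z|^2}+\frac2{|1-z|}\Big\}.\tag{18}$$

*Proof of Theorem 3.* The characterization of $\tau_*$ follows by taking logarithms in the definition of $\Phi$. It remains to prove the limit.

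*Lower bound.* The $k\times k$ Toeplitz determinant with symbol $|1-z|^{2m}$ is [16]
$$D_k=\prod_{j=0}^{k-1}\frac{j!\,(j+2m)!}{((j+m)!)^2}.$$
This is the Gram determinant of the functions $z^j(1-z)^m$, $0\le j<k$. Hence
$$E_{m,t}(1)^2=\frac{D_{t-m+1}}{D_{t-m}}=\frac{(t+m)!\,(t-m)!}{(t!)^2}\ge\Big(1+\frac mt\Big)^m.\tag{19}$$
Taking $m=\lfloor sn\rfloor$ in (11), for each $s\in[0,1)$, gives $\liminf R_{n,t}(1)/n\ge\Phi(\tau)$.

*Upper bound.* Take the $\lambda_j$ of Proposition 1. All estimates below are uniform in these numbers. Fix $\epsilon\in(0,1/4)$ and put
$$\eta=n^{-1/2},\qquad T=(1-2\epsilon)t,\qquad k=t-2n.$$
Let $J=\{j:|\lambda_j|\ge1-\eta\}$. For $j\in J$, define
$$m_j=\#\{i\in J:|\lambda_i-\lambda_j|\le2\eta\},\qquad\sigma_j=m_j/T=O(1/n).$$
Call $j\in J$ *heavy* if $m_j>\epsilon n$, and let $sn$ be the number of heavy indices. The sum $\sum_{j\in J}m_j$ counts ordered pairs of indices whose modes are within $2\eta$. At most $s^2n^2$ pairs have two heavy members, and at most $2\epsilon n^2$ have a member that is not heavy. Thus
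$$\sum_{j\in J}m_j\le(s^2+2\epsilon)n^2.\tag{20}$$

*Step 1: cancelling all modes.* Set
$$W(z)=\sum_{j\in J}G_{\sigma_j}(\lambda_jz),\qquad F(z)=W(z)-\sum_{j=1}^n\log(1-\lambda_jz).$$
For $z\in\mathbb D$, let $J_z=\{j:|1-\lambda_jz|\le\eta/2\}$. If $i,j\in J_z$, then $|z|\ge1/2$, both indices lie in $J$, and $|\lambda_i-\lambda_j|\le2\eta$. Hence $m_j\ge|J_z|$ for $j\in J_z$.

By the first bound in (18), the indices in $J_z$ contribute at most $\sum_{j\in J_z}T/m_j\le T$ to $\mathcal DF(z)$. Each other index contributes at most $16n/(T\eta^2)+4/\eta$. This follows from the second bound in (18) when $j\in J$, and by direct differentiation otherwise. For large $n$, therefore,
$$\mathcal DF\le T+O(n^{3/2})\le(1-\epsilon)k.$$

Apply Lemma 1 with $\delta=n^{-5/4}$. The error in (15) is $O(n^{-1/8})$. For $|\zeta|\le1$ we have
$$\frac{|1-\zeta|}{|1-\rho^2\zeta|}\le\frac2{1+\rho^2}\le\frac1\rho,$$
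so $|a(z)/a(\rho^2z)|\le\rho^{-n}=1+o(1)$ on $\mathbb T$. Using (17) and (20) to bound $\operatorname{Re}W$, we obtain $q\in\mathcal P_k$ with
$$\|aq\|_\infty\le(1+o(1))\Gamma,\qquad\Gamma=\exp\frac{s^2+2\epsilon}{2(1-2\epsilon)\tau}.\tag{21}$$

*Step 2: suppressing the heavy modes.* Choose a maximal family of heavy modes with mutual distances greater than $4\eta$. Their closed discs of radius $2\eta$ are disjoint, so the family has at most $1/\epsilon$ members. Let $\zeta_i$ be their radial projections onto $\mathbb T$. Every heavy mode is within $5\eta$ of some $\zeta_i$.

With $d=\lceil n^{1/8}\rceil$, define
$$f(z)=a(z)q(z)\prod_iH_d(\zeta_iz).$$
For large $n$, we have $f/a\in\mathcal P_{t-n}$. By (13) and (21), $\|f\|_\infty\le(1+o(1))\Gamma$.

Bernstein's inequality and (13) give $|H_d(z)|\le2d|1-z|$ on $\mathbb T$. If $j$ is heavy and $|\lambda_j-\zeta_i|\le5\eta$, then
$$\|(1-\zeta_iz)\kappa_j\|_2^2=2-2\operatorname{Re}(\zeta_i\bar\lambda_j)\le10\eta.$$
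Hence $\|f\kappa_j\|_2=O(d\sqrt\eta)=o(1)$ for heavy $j$. For each of the other $(1-s)n+1$ indices, $\|f\kappa_j\|_2\le\|f\|_\infty$.

Statement 2 of Proposition 1 now gives $r/(\beta n)\le(1-s)\Gamma+o(1)$. We take the supremum over the data, let $n\to\infty$, and then let $\epsilon\to0$. This yields $\limsup R_{n,t}(1)/n\le\Phi(\tau)$. ∎

*Example 1.* Let $L=1$, $n=50$ and $t=100$. For unforced data starting at rest, the radius is at most $51\beta$. With an unrestricted initial state, (11) and (19) with $m=48$ give
$$R_{50,100}(1)\ge\frac{2\sqrt{148!\,52!}}{100!}>3\cdot10^5.$$
A record twice as long as the state dimension can therefore be far from sufficient, even though the dynamics never increase the energy.

## V. Conclusions

For unforced data with at least $n$ transitions, the radius of the prediction set of [1] is bounded by a multiple of the noise bound, whatever the initial state. For long records, the best multiple is $1+L+\dots+L^n$, up to a relative error of $1/(n+1)$. In high dimension, reaching it takes $n(1+L)/|1-L|$ samples for fixed $L\ne1$, and $\tau_*n^2$ samples for $L=1$, to leading order. These limits hold for every predictor.

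We have not closed the additive gap $\min\{1,L^n\}$ in the floor, nor treated the boundary case $\tau=\tau_L$. Our lower bounds also allow the noise to concentrate in a few steps, as the model of [1] does. The corresponding limits under a separate bound on each noise vector remain open.

## Appendix

### A. Proof of Lemma 1

The function $h=k-\mathcal DF$ is harmonic on $\mathbb D$ and at least $\epsilon k$. Define
$$\psi(\theta)=\frac{k\theta-2\operatorname{Im}F(\rho e^{i\theta})}{2\pi}.$$
Then $\psi(\theta+2\pi)=\psi(\theta)+k$ and $\psi'(\theta)=h(\rho e^{i\theta})/(2\pi)\ge\epsilon k/(2\pi)$. The gradient estimate for a positive harmonic function on a disc of radius $\delta$ gives $|\psi''|\le2\psi'/\delta$.

Let $\theta_1,\dots,\theta_k$ be the points of $[0,2\pi)$ where $\psi$ is an integer, and put
$$q(z)=\prod_{j=1}^k(1-\rho e^{-i\theta_j}z).$$
Fix $z\in\mathbb T$, and write $b(\theta)=|1-\rho e^{-i\theta}z|$ and $\phi=\log b$. Then $\log|q(z)|=\sum_j\phi(\theta_j)$. If $F(\zeta)=\sum_{j\ge1}F_j\zeta^j$, termwise integration of the Fourier series gives
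$$\int_0^{2\pi}\phi\,\psi'\,d\theta=\operatorname{Re}\sum_{j\ge1}F_j\rho^{2j}z^j=\operatorname{Re}F(\rho^2z).$$

The sum $\sum_j\phi(\theta_j)$ is the trapezoidal rule for this integral, with unit step in the variable $\psi$. On each unit interval, the error of that rule is at most one eighth of the variation of the derivative of the integrand. The total error is therefore at most
$$\frac18\int_0^{2\pi}\Big|\Big(\frac{\phi'}{\psi'}\Big)'\Big|\,d\theta\le\frac{\pi}{4\epsilon k}\int_0^{2\pi}\Big(|\phi''|+\frac2\delta|\phi'|\Big)d\theta.$$
Here $|\phi'|\le b^{-1}$ and $|\phi''|\le b^{-2}$. Moreover, $\int_0^{2\pi}b^{-2}\,d\theta=2\pi/(1-\rho^2)\le2\pi/\delta$, and Cauchy–Schwarz gives $\int_0^{2\pi}b^{-1}\,d\theta\le2\pi/\sqrt\delta$. The error is thus at most $3\pi^2/(2\epsilon k\delta^{3/2})$, which proves (15). ∎

### B. Proof of Lemma 2

For $z\in\mathbb D$, the point $w=(1+z)/(1-z)$ lies in the open right half-plane. Hence $1-\sigma^2+\sigma^2w^2$ avoids $(-\infty,0]$, and the principal square root
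$$Q(z)=\sqrt{1-\sigma^2+\sigma^2w^2}=\sqrt{1+\frac{4\sigma^2z}{(1-z)^2}}$$
is analytic, with $\operatorname{Re}Q>0$ and $Q(0)=1$. Define $G_\sigma$ by $G_\sigma(0)=0$ and
$$2\sigma zG_\sigma'(z)=1-Q(z).$$

We first prove (18). Since $2z/(1-z)=w-1$,
$$\sigma\,\mathcal D[G_\sigma-\log(1-z)]=1-\sigma-\operatorname{Re}(Q-\sigma w).$$
The quantity $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ does not decrease when a positive number is added to $\zeta$. Thus $\operatorname{Re}Q\ge\sigma\operatorname{Re}w$, which gives the first bound. For the second, $|1+Q|\ge1$ implies
$$|2zG_\sigma'|\le\frac{|1-Q^2|}{\sigma}\le\frac{4\sigma}{|1-z|^2},$$
and the logarithm contributes at most $2/|1-z|$.

We now prove (17). In the upper half of $\mathbb D$, the point $w$ lies in the first quadrant, so $\operatorname{Im}Q>0$. For $z=\rho e^{i\theta}$ with $0<\rho<1$ and $0<\theta<\pi$,
$$\frac{\partial}{\partial\theta}\operatorname{Re}G_\sigma(z)=\frac{\operatorname{Im}Q(z)}{2\sigma}>0.$$
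Since $G_\sigma$ has real coefficients, the maximum of its real part on $|z|=\rho$ is attained at $-\rho$. Finally, $Q(-s)\ge\sqrt{1-\sigma^2}$ for $0<s<1$, so
$$G_\sigma(-\rho)=\int_0^\rho\frac{2\sigma\,ds}{(1+s)^2\,(1+Q(-s))}\le\frac{\sigma}{1+\sqrt{1-\sigma^2}}.$$
This proves (17). ∎
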